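# Equivalence of Noisy Environments for Forgetful Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when two states of a stochastic multi-agent system give forgetful agents the same abilities, that is, when they satisfy the same PATL\* formulas under imperfect information and memoryless strategies. We determine the complexity of this problem for *noisy* systems, in which the agents cannot make the future labels certain. For one agent with deterministic strategies, we characterise equivalence by a new bisimulation and show that it is EXPTIME-complete. If the agent may randomise, equivalence is undecidable ($\Pi^0_1$-complete), although model checking is decidable. This holds even if all transition probabilities are positive and the two states are both probabilistically bisimilar and equivalent for deterministic strategies. With two agents, deterministic strategies already make the problem undecidable.

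## 1 Introduction

Models of Multi-Agent Systems are often simplified before they are verified, and protocols are often replaced by variants meant to behave in the same way. Both steps rest on the claim that the change leaves the abilities of the agents intact. For instance, a new interface for a voting procedure should not alter the probability with which a voter can obtain an outcome. Such claims are usually established by a bisimulation. Ideally, the bisimulation is decidable and has the *Hennessy–Milner property*: it relates exactly the states that satisfy the same formulas.

Belardinelli et al. (2023) study the probabilistic logics PATL and PATL\* for *forgetful* agents, who act on their current observation only. Forgetfulness makes model checking decidable. It also breaks probabilistic bisimulation, because a forgetful agent must reuse the same lottery whenever an observation recurs. In this paper, we ask whether logical equivalence can be decided for such agents.

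We answer the question for PATL\* on noisy systems. These include all systems with positive transition probabilities and at least two labels.

| | Deterministic strategies | Probabilistic strategies |
|---|---|---|
| One agent | EXPTIME-complete | $\Pi^0_1$-complete |
| Two or more agents | $\Pi^0_1$-complete | $\Pi^0_1$-complete |

By comparison, for one agent with perfect information and perfect recall, equivalence on noisy systems turns out to be probabilistic bisimilarity, which is decidable in polynomial time.

Undecidability for one agent may be unexpected, since her strategy is just a finite vector of reals. However, a long formula can sample her lotteries many times and thereby evaluate a polynomial of any degree in that vector. We build systems in which a formula separates two given states only if it encodes a ranking function for a given Turing machine. Over deterministic strategies, the same construction yields EXPTIME-hardness.

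**Related Work.** Belardinelli et al. (2023; 2024) study model checking in our setting. To our knowledge, its equivalence problem has not been considered. Alternating bisimulations go back to Alur et al. (1998), and Zhang and Pang (2010) give a probabilistic version for perfect information. For non-probabilistic forgetful agents, Belardinelli et al. (2021) give a bisimulation that is sound but lacks the Hennessy–Milner property. Belardinelli et al. (2020) obtain that property for a perfect-recall semantics. They prove their bisimulation undecidable by adapting the construction that makes perfect-recall model checking undecidable, a route that is closed for forgetful agents.

On Markov decision processes (MDPs), probabilistic bisimilarity (Segala and Lynch 1995) is in general strictly finer than PCTL\* equivalence, which Song et al. (2013) characterise. The closest work is that of Fijalkow, Kiefer, and Shirmohammadi (2020) on trace refinement; see also Kiefer and Tang (2020). There, each strategy must be matched by a single strategy with the same trace distribution. That problem is undecidable for general strategies but *decidable* for memoryless ones, and $\Pi_2^p$-complete for deterministic memoryless ones. In logical equivalence, the matching strategy may depend on the formula, and this is the source of our higher bounds. Our two-agent reduction reuses a gadget of Fijalkow et al.

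We also borrow three known ideas. Polynomials can be encoded by shared parameters or imperfect recall (Junges et al. 2021; Gimbert, Paul, and Srivathsan 2020). Turing machine mortality can be encoded by affine maps (Blondel et al. 2001). Ranking supermartingales (Chakarov and Sankaranarayanan 2013) are dual to invariant measures, which can be described through their moments (Korda, Henrion, and Mezić 2021).

## 2 Preliminaries

**Concurrent Game Structures.** A stochastic concurrent game structure with imperfect information (CGS) has finite sets $\mathrm{Ag}$ of agents and $St$ of states. Each agent has a finite non-empty set of legal actions at each state. A state $s$ and a legal joint action $c$ determine a rational distribution $\delta(s,c)$ over $St$. Each state has a *label* $\ell(s)$, which is a set of atomic propositions. Each agent has an observation equivalence on $St$, and has the same legal actions in equivalent states. All of these data are part of the input.

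**Strategies.** A *general* strategy maps finite sequences of states to distributions over legal actions. A *forgetful* strategy depends only on the agent's observation class of the current state. A strategy is *deterministic* if it uses only point distributions. A state and a strategy profile induce a probability measure on infinite plays.

**Noise.** A CGS is *noisy* if there is an $n$ such that, from every state and under every profile of general strategies, no sequence of $n$ labels has probability 1. Over a finite horizon, the maximal probability is attained by one of finitely many deterministic profiles, so it is at most some $\theta<1$. Every sequence of $jn$ labels then has probability at most $\theta^j$. We treat noisiness as a promise on the input.

A CGS is *fully supported* if $\delta(s,c)(s')>0$ for all $s,c,s'$. Such a CGS is noisy as soon as it has two distinct labels.

**Traces and Objectives.** Let $E$ be an equivalence on $St$. The *$E$-trace* of a play is its sequence of $E$-classes. An *$E$-objective* is a set of $E$-traces defined by an LTL formula whose atoms are the classes. It is *bounded* if it is a finite union of cylinders, in which case the next operator suffices to define it. When $E$ is equality of labels, we simply say trace and objective.

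**Probabilistic Bisimulation.** In a one-agent CGS, let $K_E(s)$ be the convex hull of the distributions that the $\delta(s,c)$ induce on $E$-classes. Then $E$ is a *probabilistic bisimulation* if $sEt$ implies $\ell(s)=\ell(t)$ and $K_E(s)=K_E(t)$. The largest one is computable in polynomial time (Cattani and Segala 2002).

## 3 Probabilistic ATL\* and Logical Equivalence

State formulas $\varphi$ and path formulas $\psi$ of PATL\* are given by

$$\varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid \langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi,\qquad \psi ::= \varphi\mid\neg\psi\mid\psi\vee\psi\mid \mathbf X\psi\mid\psi\,\mathbf U\,\psi,$$

where $p$ is an atomic proposition, $C\subseteq\mathrm{Ag}$, $d\in[0,1]$ is rational, and ${\bowtie}\in\{\le,<,>,\ge\}$.

We use the semantics of Belardinelli et al. (2023). A state $s$ satisfies $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ if the members of $C$ have forgetful strategies such that, against all general strategies of the other agents, the probability of $\psi$ from $s$ is $\bowtie d$. The other operators are standard. With one agent, the fragment that uses only $C=\emptyset$ is PCTL\* on the underlying MDP.

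There are two variants, according to whether the coalition must play deterministically or may randomise. We write $s\equiv_{\rm det}t$ and $s\equiv_{\rm prob}t$ if $s$ and $t$ satisfy the same state formulas in the respective variant, and $\equiv$ for either relation. The *equivalence problem* asks whether $s\equiv t$ for two states of a given CGS. States of different structures are compared in their disjoint union.

**Values.** For an $E$-objective $L$, let

$$\mathrm{val}_C(s,L)=\sup_{\sigma}\min_{\tau}\ \Pr\nolimits_s^{\sigma,\tau}(L),$$

where $\sigma$ ranges over the coalition strategies of the variant and $\tau$ over general strategies of the opponents. The minimum exists. Indeed, fixing $\sigma$ leaves a finite MDP, which has a deterministic optimal strategy for $L$ (Baier and Katoen 2008, Ch. 10), and that strategy splits among the opponents.

Call an equivalence $E$ *stable* if $sEt$ implies $\ell(s)=\ell(t)$ and $\mathrm{val}_C(s,L)=\mathrm{val}_C(t,L)$ for all $C$ and all $E$-objectives $L$.

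**Lemma 1.** *The relation $\equiv$ is stable. Conversely, if $E$ is stable and the suprema defining the values of $E$-objectives are attained, then $E\subseteq{\equiv}$. The same holds when formulas and stability are restricted to $C=\emptyset$.*

*Proof.* As $St$ is finite, each $\equiv$-class is defined by a state formula, so each $\equiv$-objective is defined by a path formula $\psi$. If two states have different values for it, then $\langle\!\langle C\rangle\!\rangle^{>d}\psi$ separates them for a rational $d$ between the values.

For the converse, we show by induction that every state formula defines a union of $E$-classes. The only non-trivial case is $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$. By negating $\psi$ and replacing $d$ with $1-d$, we may assume ${\bowtie}\in\{\ge,>\}$. By induction, $\psi$ defines an $E$-objective $L$. Since the optima are attained, the formula holds at $s$ iff $\mathrm{val}_C(s,L)\bowtie d$. ∎

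The next lemma is standard.

**Lemma 2.** *If $E$ is a probabilistic bisimulation of a one-agent CGS and $sEt$, then $\mathrm{val}_\emptyset(s,L)=\mathrm{val}_\emptyset(t,L)$ for every $E$-objective $L$.*

*Proof.* Fix a general strategy from $s$. Conditioned on an $E$-trace prefix ending in a class $B$, the distribution of the next class lies in the polytope $K_E$ shared by all states of $B$. From $t$, after any history with that $E$-trace, play a mixture of actions that realises this distribution. The two strategies induce the same law on $E$-traces. The claim follows by symmetry. ∎

## 4 Comparing Environments

Consider a forgetful voter $a$ who decides on two candidates. She passes three screens and presses buttons $e_1,e_2,e_3\in\{-1,1\}$. The first candidate is hired iff $e_1=1$. The decision on the second is announced after the last screen. Labels show the step and the decisions announced so far. We compare three procedures.

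- In A, the second candidate is hired iff $e_3=1$. The first two screens look alike, and the third is different.
- In B, the screens are as in A, but the second candidate is hired iff $e_2e_3=1$.
- In C, the rule is as in A, but all three screens look alike.

The three initial states are probabilistically bisimilar. Yet the objective "only the first candidate is hired" has value 1 in A and B. In C, its value is 0 for deterministic strategies and $1/4$ for probabilistic ones. Thus bisimilarity does not imply equivalence.

Procedures A and B are equivalent in both variants. From any state, the voter can force any remaining outcome by a deterministic forgetful strategy, so equality of labels is stable. Still, their strategies do not correspond. In A, she can toss a fair coin for the first candidate and surely hire the second, which is impossible in B. That behaviour is only a *mixture* of behaviours available in B. The results below show how much such mixtures can encode.

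## 5 Equivalence Checking Complexity

Our main result is the following.

**Theorem 1.** *On noisy CGSs, the equivalence problem for PATL\* is:*

1. *EXPTIME-complete for one agent with deterministic strategies;*
2. *$\Pi^0_1$-complete for one or more agents with probabilistic strategies;*
3. *$\Pi^0_1$-complete for two or more agents with deterministic strategies.*

*The lower bounds in (1) and (2) hold for probabilistically bisimilar states of fully supported one-agent CGSs. In (2), one may further require that $s\equiv_{\rm det}t$ and that the agent has a choice in only 14 observation classes.*

We prove the lower bounds first. Agents with a single action can always be added, so it suffices to treat the smallest number of agents in each case.

### 5.1 Lower Bounds for One Agent

**Immortal Polynomials.** Let $D$ be $\{-1,1\}$ or $[-1,1]$. Consider a rational polynomial $P$ in variables $\xi=(x,y,z,u)$, where $x,y,z$ are $k$-tuples and $u$ is an $m$-tuple. It is given as a list of monomials with unary exponents. We require that $P\ge0$ on the cube $[-1,1]^{3k+m}$ and that

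$$Z=\{\xi\in D^{3k+m}:P(\xi)=0\}$$

is non-empty. We call $P$ *immortal over $D$* if there is a non-empty $W\subseteq D^k$ such that every $x\in W$ extends to some $(x,y,z,u)\in Z$ with $y,z\in W$.

**Lemma 3.** *Immortality over $\{-1,1\}$ is EXPTIME-hard. Immortality over $[-1,1]$ is $\Pi^0_1$-hard, even for $k=3$, $m=2$, and polynomials with no zero at a vertex of the cube.*

*Proof.* For the first claim, we reduce from acceptance by alternating polynomial-space machines (Chandra, Kozen, and Stockmeyer 1981). We may assume that all computations halt within exponentially many steps, that every non-final configuration has two successors, and that the initial configuration is not final. Encode configurations, together with a step counter, in $\{-1,1\}^k$. Allow a triple $(x,y,z)$ in three cases:

- $x$ is existential, and $y=z$ is a successor of $x$;
- $x$ is universal, and $y,z$ are its two successors;
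- $x$ is accepting, and $y=z$ is the initial configuration with counter 0.

In the first two cases, the counter increases and must not overflow.

The configurations of an accepting computation tree form a suitable set $W$. Conversely, suppose that $W$ exists. Following allowed triples inside $W$ increases the counter until an accepting configuration is reached. So $W$ contains the initial configuration, and unfolding from there gives a finite accepting tree.

A 3-CNF formula of polynomial size, with auxiliary variables $u$, describes the allowed triples. Represent a literal by the factor $(1\mp v)/2$ that vanishes when the literal is true. Let $P$ be the sum, over the clauses, of the products of their factors. It is non-negative on the cube, and its zeros among the vertices are the satisfying assignments.

For the second claim, we use the theorem of Hooper (1966): the halting problem reduces to deciding whether a Turing machine halts from every configuration, with arbitrary infinite tape contents. Having an infinite run is therefore $\Pi^0_1$-hard. We may assume that the machine has at least one instruction.

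Code the control states by distinct rationals in $(-1,1)$. For the tape symbols $\gamma$, choose injective rational affine contractions $f_\gamma:[-1,1]\to[-1,1]$ with pairwise disjoint images. A point $(q,l,r)$ represents the control state, the tape to the left of the head, and the tape from the head onwards. An instruction that reads $\gamma$ in $q$, writes $\gamma'$, enters $q'$ and moves right gives the pairs

$$\big((q,\ l,\ f_\gamma(r)),\ \ (q',\ f_{\gamma'}(l),\ r)\big).$$

If it moves left, it gives, for each symbol $\beta$, the pairs

$$\big((q,\ f_\beta(l),\ f_\gamma(r)),\ \ (q',\ l,\ f_\beta(f_{\gamma'}(r)))\big).$$

Each family is the image of an affine map $A_j$ of $u=(l,r)\in[-1,1]^2$. Put

$$P=\|y-z\|^2+\prod_j\|(x,y)-A_j(u)\|^2 .$$

No vertex is a zero, because the state codes lie in $(-1,1)$.

Encode a half-tape $\gamma_1\gamma_2\cdots$ by the unique point of $\bigcap_n f_{\gamma_1}\circ\cdots\circ f_{\gamma_n}([-1,1])$. The codes of an infinite run then witness immortality. Conversely, decode any $r\in[-1,1]$ by setting $\mathrm{dec}(r)=\gamma\,\mathrm{dec}(r')$ if $r=f_\gamma(r')$, and by a fixed infinite word if there is no such $\gamma$. Each pair above decodes to a step of the machine, so immortality yields an infinite run. ∎

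For $H:D^k\to\mathbb R$, write

$$\Delta H(\xi)=H(x)-\tfrac12H(y)-\tfrac12H(z).$$

**Lemma 4.** *If $P$ is immortal over $D$, then for every continuous $H$ there is $\xi\in Z$ with $\Delta H(\xi)\ge0$. Otherwise, there is a real polynomial $H$ with $\Delta H<0$ on all of $Z$.*

*Proof.* Let $W$ witness immortality. As $Z$ is compact, the closure of $W$ is also a witness. Choose $x$ maximising $H$ on this closure. A tuple that extends $x$, with $y,z$ in the closure, has $\Delta H\ge0$.

Now suppose that no polynomial $H$ has $\Delta H<0$ on $Z$. The functions $\Delta H$ then form a subspace of $C(Z)$ that misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\rho$ on $Z$ with $\int\Delta H\,d\rho=0$ for every polynomial $H$. By the Stone–Weierstrass theorem, its marginals satisfy

$$\rho_x=\tfrac12\rho_y+\tfrac12\rho_z .$$

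So $W=\operatorname{supp}\rho_x$ contains the supports of $\rho_y$ and $\rho_z$. These three supports are the projections of the compact set $\operatorname{supp}\rho\subseteq Z$. Hence $W$ witnesses immortality. ∎

**The Structure.** Let $K$ be 1 plus the sum of the absolute values of the coefficients of $P$. Divide $K-P$ by the sum of the absolute values of its own coefficients, obtaining

$$Q=\sum_M\lambda_M\,\varepsilon_M\,M,$$

where $\lambda$ is a distribution over monomials and $\varepsilon_M=\pm1$. On the cube we have $0<Q\le1$, and $Q$ attains its maximum $q^*$ exactly at the zeros of $P$. Fix a rational parameter $q_0\in[0,q^*)$. Write all monomials as words of a common length $N$, padded with the symbol $1$, and let $\kappa$ be a fresh variable.

The CGS has one agent $a$. Its states are pairs $(\text{node},h)$ with a *sign* $h=\pm1$. There are four kinds of nodes.

- Two *roots* $r_s,r_t$ have the label $\mathit{root}$.
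- There is a *test node* $[w]$ for each non-empty suffix $w$ of a word $M\kappa$, including $M=1^N$. It has the label $\mathit{test}_{|w|}$ and *queries* the first symbol of $w$. Its successor is obtained by deleting that symbol, and is $\mathit{out}$ if $w=\kappa$.
- There is a *sampling node* $\langle v,i\rangle$ with label $i$ for each $v\in\{x,y,z\}$ and $0\le i\le k$. If $i\ge1$, it queries $v_i$, and its successor is $\langle v,i'\rangle$ with $i'$ uniform in $\{0,\dots,k\}$. If $i=0$, it queries $\kappa$, and its successor is $\mathit{out}$.
- The node $\mathit{out}$ displays the sign: $(\mathit{out},h)$ has the label $+$ or $-$. No other label depends on the sign.

At a node that queries a variable, the agent chooses $e\in\{-1,1\}$, and the sign is multiplied by $e$. For the padding symbol, only $e=1$ is legal. At test and sampling nodes she observes only the queried symbol. At the other nodes she observes only the node.

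From a root with sign $h$, each action takes a *test branch* or a *sampling branch* with probability $1/2$ each. The sampling branch draws $i$ uniformly from $\{0,\dots,k\}$. The actions are as follows.

- $\mathsf{split}$ is legal at both roots. The test branch enters $([M\kappa],h\varepsilon_M)$ with probability $\lambda_M$. The sampling branch enters $(\langle x,i\rangle,h)$, $(\langle y,i\rangle,-h)$ and $(\langle z,i\rangle,-h)$ with probabilities $\frac12,\frac14,\frac14$.
- $\mathsf{cancel}$ is legal only at $r_s$. The test branch is that of $\mathsf{split}$. The sampling branch enters $\langle x,i\rangle$ with a uniform sign.
- $\mathsf{const}$ is legal at both roots. The test branch enters $[1^N\kappa]$, with sign $h$ with probability $(1+q_0)/2$ and sign $-h$ otherwise. The sampling branch is that of $\mathsf{cancel}$.

Finally, each transition described so far is replaced, with probability $1/2$, by a *jump* to a uniformly random state. At $\mathit{out}$ there is a single action, which always jumps. We compare $s=(r_s,1)$ and $t=(r_t,1)$.

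The CGS is fully supported and is computable in polynomial time from $P$ and $q_0$. Equality of labels is a probabilistic bisimulation. Indeed, at a state labelled $\mathit{test}_1$ or $0$, the two actions lead, barring a jump, to $+$ and $-$ in some order. At all other states, the distribution of the next label depends only on the current label.

Outside the roots, a forgetful strategy is determined by the mean of $e$ for each variable. We denote this mean by the variable itself. Thus a strategy consists of a choice at the roots and a point $(\xi,\kappa)\in D^{3k+m+1}$, where $D=\{-1,1\}$ for deterministic strategies and $D=[-1,1]$ for probabilistic ones.

**Computing the Values.** If we erase the displayed signs, the joint law of the labels and the jump times depends only on the first label. Moreover, a jump draws a fresh uniform sign, signs never influence nodes or actions, and any two visits to $\mathit{out}$ are separated by a jump. So the signs displayed from the first jump onwards are uniform. They are independent of each other, of earlier displayed signs, and of the nodes and jump times.

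In particular, the law $U$ of the trace from a uniformly random state does not depend on the forgetful strategy. By noisiness, $U$ has no atoms.

Call a play that starts outside $\mathit{out}$ *clean* if it reaches $\mathit{out}$ without jumping. Its *word* is its sequence of labels before $\mathit{out}$. Let $\mathrm{pr}(w)$ be the probability of a clean play with word $w$, which depends only on $w$. Let $\beta(w)$ be the conditional mean of the sign with which such a play reaches $\mathit{out}$. For an objective $L$, put

$$g_L(w)=\tfrac12\Big(U\{\pi: w{+}\pi\in L\}-U\{\pi:w{-}\pi\in L\}\Big),$$

where $w{\pm}\pi$ is the concatenation of $w$, the label $\pm$ and $\pi$. Splitting off the clean plays gives

$$\Pr(L)=\mu_0+\sum_w \mathrm{pr}(w)\,\beta(w)\,g_L(w),\tag{1}$$

where $\mu_0$ depends only on $L$ and the first label.

From a root, the possible words are $T=\mathit{root}\ \mathit{test}_{N+1}\cdots\mathit{test}_1$ and $S_w=\mathit{root}\,w\,0$ for $w\in\{1,\dots,k\}^*$. All have positive probability. For $w=i_1\cdots i_n$, write $v^w=v_{i_1}\cdots v_{i_n}$, and set

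$$\alpha_L=\mathrm{pr}(T)\,g_L(T),\qquad H_L(v)=\tfrac12\sum_w\mathrm{pr}(S_w)\,g_L(S_w)\,v^w .$$

The series converges uniformly on $[-1,1]^k$, so $H_L$ is continuous.

**Lemma 5.** *In either variant and for every objective $L$, the values $\mathrm{val}_{\{a\}}(\cdot,L)$ are attained, and they agree on non-root states with the same label. At the roots they do not depend on the sign, and*

$$\begin{aligned}
\mathrm{val}_{\{a\}}(t,L)&=\mu_0+\max\Big\{|\alpha_L|\,q_0,\ \max_\xi|\alpha_LQ(\xi)+\Delta H_L(\xi)|\Big\},\\
\mathrm{val}_{\{a\}}(s,L)&=\max\Big\{\mathrm{val}_{\{a\}}(t,L),\ \mu_0+|\alpha_L|\max_\xi Q(\xi)\Big\},
\end{aligned}$$

*where $\xi$ ranges over $D^{3k+m}$.*

*Proof.* Successive actions are drawn independently, so the mean of their product is the product of their means.

From $([w],h)$ there is only one word, and $\beta$ is $h$ times the product of the symbols of $w$. As $\kappa$ occurs exactly once in $w$, this quantity ranges over exactly $D$. From $(\langle v,i\rangle,h)$ we have $\beta(w0)=h\kappa v^w$, and the set of functions so obtained does not depend on $v$ or $h$. By (1), test or sampling states with the same label offer the same probabilities for $L$. Each $\mathit{out}$ state has its own label, and the law of its trace does not depend on the strategy.

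From a root with sign $h$, the means are as follows.

| Action | $\beta(T)$ | $\beta(S_w)$ |
|---|---|---|
| $\mathsf{split}$ | $h\kappa Q(\xi)$ | $h\kappa(\frac12x^w-\frac14y^w-\frac14z^w)$ |
| $\mathsf{cancel}$ | $h\kappa Q(\xi)$ | $0$ |
| $\mathsf{const}$ | $h\kappa q_0$ | $0$ |

By (1), $\Pr(L)-\mu_0$ equals $h\kappa(\alpha_LQ+\Delta H_L)$, $h\kappa\alpha_LQ$ and $h\kappa\alpha_Lq_0$, respectively. Mixing the root actions averages these numbers, so it gains nothing. Maximising over $\kappa$ and $\xi$ gives the formulas. All maxima exist by continuity and compactness. ∎

**Lemma 6.** *Suppose that $P$ has a zero in $D^{3k+m}$. In the variant corresponding to $D$, we have $s\equiv t$ iff $P$ is immortal over $D$.*

*Proof.* By assumption, $\max_\xi Q(\xi)=q^*$.

Let $P$ be immortal and let $L$ be an objective. Lemma 4, applied to $\alpha_LH_L$, gives $\xi\in Z$ with $\alpha_L\Delta H_L(\xi)\ge0$. Since $Q(\xi)=q^*$,

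$$|\alpha_LQ(\xi)+\Delta H_L(\xi)|\ge|\alpha_L|\,q^* .$$

So the two root values in Lemma 5 coincide. Together with Lemma 2, this shows that equality of labels is stable. Lemma 1 gives $s\equiv t$.

If $P$ is not immortal, take a polynomial $H$ with $\Delta H<0$ on $Z$. The compact set $\{\xi\in D^{3k+m}:\Delta H(\xi)\ge0\}$ misses $Z$, so $Q$ is bounded away from $q^*$ on it. Since also $Q>0$, every sufficiently small $\epsilon>0$ satisfies

$$\max_\xi|Q(\xi)+\epsilon\,\Delta H(\xi)|<q^*.\tag{2}$$

This inequality survives small changes to the coefficients of $\epsilon H$.

As $U$ has no atoms, the $U$-measures of bounded objectives are dense in $[0,1]$. Also, the cylinders $w{+}$ and $w{-}$, for the words $w$ of clean plays, are pairwise disjoint. Hence a bounded $L$ can give $g_L$ approximately any prescribed values in $[-\frac12,\frac12]$ on finitely many words, and the value 0 on all others.

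Take $g_L(T)=\frac12$, so that $\alpha_L>0$, and use one word $S_w$ for each monomial of $H$. For small $\epsilon$, we can then make the coefficients of $H_L/\alpha_L$ as close as we wish to those of $\epsilon H$. By (2), Lemma 5 and $q_0<q^*$,

$$\mathrm{val}_{\{a\}}(t,L)<\mu_0+\alpha_Lq^*=\mathrm{val}_{\{a\}}(s,L).$$

Thus $s\not\equiv t$. ∎

Lemmas 3 and 6 with $q_0=0$ prove the lower bound in Theorem 1(1).

For Theorem 1(2), use the second family of Lemma 3, and let $q_0$ be the maximum of $Q$ over the vertices of the cube. No vertex is a zero of $P$, so $q_0<q^*$ and Lemma 6 applies with $D=[-1,1]$. For $D=\{-1,1\}$ we have $\max_\xi Q(\xi)=q_0$, so the root values of Lemma 5 always coincide. Lemmas 1 and 2 then give $s\equiv_{\rm det}t$. The agent has a choice only at the eleven variables of $\xi$, at $\kappa$, and at the two roots.

### 5.2 Lower Bound for Two Agents

Consider a rational probabilistic automaton over a two-letter alphabet $\Sigma$, and let $A(w)$ be the probability that it accepts $w$. Deciding whether $A(w)\ge\frac12$ for all $w$ is $\Pi^0_1$-hard (Paz 1971). Following Fijalkow, Kiefer, and Shirmohammadi (2020, Theorem 3.1), we let an opponent try to balance the output of the automaton. In addition, we must hide the automaton's state from nested formulas. We do this with a key held by the other agent.

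Number the automaton states $1,\dots,n-1$, and add a *neutral* state $0$ that loops on both letters. The CGS has the following states:

- a state $(\gamma,r)$ with label $\gamma$, for each $\gamma\in\Sigma$ and $r\in\mathbb Z_n$;
- two states labelled $+$ and $-$, each of which moves to one of these two uniformly;
- two states $s,t$ labelled $\mathit{root}$.

Both agents have a single observation class. Agent $a$ plays $(g,i)\in\mathbb Z_n\times\{0,1\}$, and agent $b$ plays $(e,j)\in\{+,-\}\times\{0,1\}$.

At $(\gamma,r)$, let $q=r+g$. With probability $\frac12$, a uniform letter $\gamma'$ is drawn, the automaton moves on $\gamma'$ from $q$ to a random state $q'$, and the play moves to $(\gamma',q'-g)$. Otherwise, the play moves to a sign. This sign is uniform if $q=0$, equals $e$ if $q$ is accepting, and is $-$ in the remaining case.

Fix $\gamma_0\in\Sigma$. From a root, a *neutral start* leads to $(\gamma_0,-g)$. An *ordinary start* leads to $(\gamma_0,q-g)$, with $q$ drawn from the automaton's initial distribution. At $s$, the start is neutral iff $j=1$. At $t$, it is neutral iff $i=j=1$. No sequence of three labels can be made certain, so the CGS is noisy.

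The shift $r\mapsto r+1$, $g\mapsto g-1$ is an automorphism of the CGS. Hence non-root states with the same label have the same values for all coalitions. We compare the roots for an objective $L$, coalition by coalition.

- Let $a\notin C$. For any fixed strategy of $C$, the shift shows that the worst-case value from $(\gamma_0,r)$ does not depend on $r$. So the roots have equal values.
- Let $C=\{a,b\}$. From either root, the coalition can choose either start and either constant $e$, and the trace law does not depend on $g$. So the roots have equal values.
- Let $C=\{a\}$. Her key $g$ is constant. Let $\nu$ be the trace law after a neutral start, and let $\mathcal A$ be the set of trace laws that $b$ can produce after an ordinary start. Neither depends on $g$. Since $a$ can prevent the neutral start at $t$ but not at $s$,

$$\mathrm{val}_{\{a\}}(t,L)=\min_{\mu\in\mathcal A}\mu(L),\qquad \mathrm{val}_{\{a\}}(s,L)=\min\{\nu(L),\ \mathrm{val}_{\{a\}}(t,L)\}.$$

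If $A(w)\ge\frac12$ for all $w$, then $\nu\in\mathcal A$: after the letters $\gamma_0w$, agent $b$ plays $e=+$ with probability $1/(2A(w))$. Equality of labels is then stable, and $s\equiv_{\rm det}t$.

If $A(w)<\frac12$ for some $w$, let $L$ be the cylinder $\mathit{root}\,\gamma_0\,w\,{-}$. Every $\mu\in\mathcal A$ has $\mu(L)\ge2(1-A(w))\,\nu(L)>\nu(L)$, so $s\not\equiv_{\rm det}t$. This proves the lower bound in Theorem 1(3).

### 5.3 Upper Bounds

**Membership in $\Pi^0_1$.** We enumerate formulas and evaluate each at both states. For completeness, we recall why evaluation is effective. Working bottom up, it suffices to treat $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ with $\psi$ in LTL and ${\bowtie}\in\{\ge,>\}$.

Enumerate the possible supports of the coalition's strategies, using singletons in the deterministic variant. Take the product with a deterministic Rabin automaton for $\neg\psi$. Its accepting end components depend only on the supports. The maximal probabilities of $\neg\psi$ form the least non-negative solution of the Bellman inequalities for reaching these components (Baier and Katoen 2008, Ch. 10). The coefficients of the inequalities are polynomials in the strategy probabilities.

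The formula therefore holds iff there are strategies and a solution whose initial entry $p$ satisfies $1-p\bowtie d$. This is decidable in the first-order theory of the reals. Parts (2) and (3) of Theorem 1 follow.

**A Complete Bisimulation.** In a one-agent CGS, let $T_E(s)$ be the convex hull of the finitely many laws on $E$-traces that deterministic forgetful strategies induce from $s$. A *forgetful bisimulation* is a probabilistic bisimulation $E$ such that $sEt$ implies $T_E(s)=T_E(t)$.

**Theorem 2.** *In a noisy one-agent CGS, $\equiv_{\rm det}$ is the largest forgetful bisimulation, and PCTL\* equivalence is the largest probabilistic bisimulation.*

*Proof.* A forgetful bisimulation preserves $\mathrm{val}_\emptyset$ by Lemma 2. It preserves $\mathrm{val}_{\{a\}}$, because $\mathrm{val}_{\{a\}}(s,L)$ is the maximum of $\mu(L)$ over $\mu\in T_E(s)$. By Lemma 1, it is contained in $\equiv_{\rm det}$. In the same way, probabilistic bisimulations are contained in PCTL\* equivalence.

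Conversely, let $E$ be either logical equivalence, and let $sEt$. We first show that $K_E(s)=K_E(t)$. By Lemma 1, all states of a class $B$ share a value $\mathrm{val}_\emptyset(B,L)$. As $L$ ranges over bounded $E$-objectives, these values are dense in $[0,1]$. Indeed, given $\epsilon>0$, noisiness provides an $n$ such that each cylinder of length $n$ has probability at most $\epsilon$ under every strategy. Adding these cylinders one by one raises the value from 0 to 1 in steps of at most $\epsilon$.

For each class $B$, choose a bounded $L_B$, and let $v_B=\mathrm{val}_\emptyset(B,L_B)$. Let $L$ consist of the traces $B_0B_1B_2\cdots$ with $B_1B_2\cdots\in L_{B_1}$. Then

$$\mathrm{val}_\emptyset(s,L)=\min_{p\in K_E(s)}\sum_Bp_Bv_B,$$

and likewise for $t$. So the two minima agree for a dense set of vectors $v$ in the unit cube. By continuity, scaling and adding constants, they agree for all $v$. Hence $K_E(s)=K_E(t)$.

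Now let $E$ be $\equiv_{\rm det}$. Suppose that the law $\mu$ of a deterministic forgetful strategy from $s$ is not a mixture of the corresponding laws $\nu_1,\dots,\nu_r$ from $t$. By compactness of the simplex of weights, this already fails on the cylinders of some length $n$. Finite-dimensional separation gives a function $f$ of the first $n$ classes, with values in $[0,1]$, such that

$$\int f\,d\mu>\int f\,d\nu_j\quad\text{for all }j.$$

We turn $f$ into an event, as in Dvoretzky, Wald, and Wolfowitz (1951). By noisiness, the $r+1$ measures have no atoms. Lyapunov's theorem (1940) states that the range of a finite-dimensional atomless vector measure is convex. So each cylinder $w$ of length $n$ has a Borel subset that carries the fraction $f(w)$ of its mass under all $r+1$ measures. The union $L$ of these subsets satisfies $\mu(L)>\nu_j(L)$ for all $j$.

These strict inequalities persist when $L$ is approximated closely enough by a bounded objective with respect to $\mu+\sum_j\nu_j$. This contradicts stability. Thus $T_E(s)\subseteq T_E(t)$, and equality follows by symmetry. ∎

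**Membership in EXPTIME.** Enumerate the exponentially many equivalences $E$ that contain $(s,t)$, and test whether one of them is a forgetful bisimulation. The condition on $K_E$ is checked by linear programming.

For $T_E$, form the Markov chain on the set $I$ of pairs of a state and a deterministic forgetful strategy. The set $I$ has exponential size. For a finite sequence $w$ of classes, let $p_w\in\mathbb Q^I$ list the probabilities of the cylinder $w$. For the empty sequence, this is the all-ones vector. We have $p_{Bw}=M_Bp_w$, where $M_B$ is the transition matrix with the rows outside $B$ set to zero.

As in Tzeng (1992), repeatedly extend words and keep those whose vectors are linearly independent of the earlier ones. This finds a basis of the span of all $p_w$, given by at most $|I|$ words of length below $|I|$, in time polynomial in $|I|$ and the input size. A linear combination of the trace laws is zero iff it vanishes on these cylinders. Membership of a law in $T_E(\cdot)$ is therefore a linear program of exponential size, and exponentially many such tests suffice. This completes the proof of Theorem 1. ∎

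## 6 Discussion

For a single forgetful agent in a noisy environment, randomisation separates decidable from undecidable equivalence. Deterministic strategies admit a decidable bisimulation with the Hennessy–Milner property. For probabilistic strategies, equivalence is not recursively enumerable. Consequently, no sound notion of bisimulation with finite, effectively checkable witnesses can be complete. Nor is there a computable bound on the length of a shortest distinguishing formula, since model checking up to that bound would decide equivalence.

Our distinguishing formulas all have the form $\langle\!\langle\{a\}\rangle\!\rangle^{>d}\psi$, where $\psi$ uses only atomic propositions, Boolean connectives and $\mathbf X$. The lower bounds therefore hold for every fragment of PATL\* that contains these formulas. They do not apply to PATL.

The lower bounds use imperfect information, and we leave open whether $\equiv_{\rm prob}$ is decidable on noisy structures with perfect information. The two-agent construction is noisy but not fully supported, so the fully supported case of Theorem 1(3) also remains open. Finally, the completeness part of Theorem 2 relies on noise, and we make no claim about the EXPTIME bound without it.
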